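# When Is a Sample as Good as Any Summary of a Set?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A min-wise summary of a set is a random sample of it. Pagh, Stöckel and Woodruff (PODS 2014) showed that for estimating intersection sizes, no other summary is much smaller. We ask: *For which other queries is a sample as good as every summary of the same size?* We give two general answers for sets of $n$ elements from a universe of size $u\ge 2n$.

- Suppose a query lists at most $n/40$ elements and asks for an *arbitrary function* of which of them belong to the set. Then every $s$-bit summary is matched, up to a constant factor in the error, by a min-wise summary with $O(s)$ elements. For $u=O(n)$ this takes $O(s)$ bits.
- Suppose a query selects at most half of the set and asks for an *arbitrary statistic* of an attribute with values in $\Sigma$, where selection and attribute are supplied at query time. If $u\ge n|\Sigma|^{80}$, min-wise hashing is optimal in bits up to a constant factor.

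In these settings, sample complexity therefore determines one-way communication complexity. The proofs rest on one structural theorem. After $s$ bits have been revealed about a uniformly random string, a random twentieth of its coordinates can be replaced by a vector with $O(s)$ nonzero entries in expectation, so that every multilinear polynomial keeps its mean and gains no variance.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

## 1. INTRODUCTION

Let $S$ be the set of sales that satisfy some predicate, and suppose that only a short summary of $S$ is kept. Later a list of sales arrives. Counting how many of them lie in $S$ is the intersection problem. But the list may come grouped by customer, and we may want the number of customers with a sale in $S$. Or we may want the number of distinct values that a new attribute takes on $S$.

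One can try to answer all such questions from a sample of $S$. A summary designed for the question has more freedom, since it may store parities, majorities or any other function of the whole set. The subject of this paper is the following question:

*Does this freedom ever save more than a constant factor?*

**Motivation.** A negative answer has two uses. A system designer learns that one summary, built with no knowledge of the aggregate, competes with every specialized summary. A theorist learns that a space lower bound only has to be proved against sampling, where it is often an exercise or already known from statistics.

Some restriction is needed. A fingerprint of $O(1)$ bits tests whether $S$ equals a given set, and no small sample does. We show that this advantage disappears once a query lists only a small constant fraction as many elements as $S$ contains.

### 1.1 Brief history

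Broder [3] introduced min-wise hashing, and Li and König [10] reduced the number of bits stored per sampled element. Pagh, Stöckel and Woodruff [14] proved that estimating an intersection of size $t$ within a factor $1\pm\varepsilon$ requires $\Omega(\varepsilon^{-2}n/t)$ bits. They also showed that min-wise hashing attains this up to logarithmic factors.

Their bound is a product. The factor $\varepsilon^{-2}$ is the number of samples needed to estimate a mean, and $n/t$ is the price of not knowing which elements will matter. Sampling has since been proved optimal, or nearly so, for itemset frequencies [11] and for sketching subgraph counts in bounded-degree graphs [9]. Each result has its own proof.

### 1.2 Our contribution

First, we show that the product formula holds for every function. In the two query models defined below, and under the restrictions in the abstract, one simply replaces $\varepsilon^{-2}$ by the sample complexity of the function. The underlying statement is exact: a summary can be converted to a sampling estimator with no increase in mean squared error, and unbiasedness is preserved.

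Second, we extend the composition theorem of [14], which combines **GapAnd** with **Index**, to every outer function. We require the length of the **Index** instances to be at least logarithmic in the query complexity of that function.

All results concern space. The estimators that we construct need not be fast.

## 2. PREVIOUS WORK

**Problem definition.** Sets have exactly $n$ elements and lie in $[u]$. Logarithms are binary.

**DEFINITION 1.** A *list query* to sets $S_1,\dots,S_m$ is a sequence of $r$ distinct elements $e_1,\dots,e_r\in[u]$. Its *pattern* is $z=(z_1,\dots,z_r)$, where $z_j\in\{\pm1\}^m$ and $z_{jl}=1$ exactly when $e_j\in S_l$.

An *attribute query* to a set $S$ is a map $g:[u]\to\Sigma\cup\{\bot\}$ such that exactly $t$ elements of $S$ are *selected*, meaning that $g(e)\ne\bot$. Its pattern $z$ is the multiset of these $t$ values.

In both cases the required answer is $f(z)$, for a fixed real function $f$. The function may be partial, in which case $z$ is promised to lie in its domain.

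An *$s$-bit scheme* maps the data to a string in $\{0,1\}^s$ before the query is known. A decoder then computes a real estimate $A$ from this string and the query. Both steps may use a finite public random string. If there are $m$ sets, the scheme may encode them jointly.

A *sampler* chooses a size $q$, possibly at random but independently of $z$. It then sees $q$ entries of $z$ drawn uniformly without replacement. For list queries it also sees their positions.

**DEFINITION 2.** A scheme or sampler has *risk* $v$ if $E(A-f(z))^2\le v(z)$ on every instance with pattern $z$. It is *unbiased* if always $EA=f(z)$. For $f$ with values in $\{0,1\}$, let $s(f)$ be the least number of bits, and $q(f)$ the least fixed sample size, that give error probability at most $1/3$.

### 2.1 Lower bounds

A scheme is a one-way protocol in which Alice holds the data and Bob holds the query. Besides [14], two lines of work are close to ours.

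**Hidden matchings and partitions.** Here Bob splits a constant fraction of Alice's $n$ bits into groups and tests a fixed Boolean function on each group. Parity was treated by Gavinsky et al. [7] and by Verbin and Yu [18]. Doriguello and Montanaro [6] conjectured a lower bound of $\Omega(n^{1-1/\kappa})$ for functions of sign degree $\kappa$. Bun, Doriguello, Kallaugher and Voronova [4] recently proved this, with a matching upper bound. These problems are particular list queries.

**Lifting.** The theorems of Göös, Pitassi and Watson [8] and of Chattopadhyay et al. [5] apply to every outer function on $r$ bits, and even to interactive protocols. They hide each bit in a gadget that grows with $r$. Written as a list query, such a gadget uses $\mathrm{poly}(r)$ elements for each listed element and yields only $\Theta(\log r)$ bits per query. The resulting bounds on summary size thus fall short by a polynomial factor.

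For one-way protocols, Mande, Sanyal and Sherif [12] use a gadget of constant size. Their randomized bound requires a total function, and their bound for partial functions is deterministic.

| Source | Problems covered | Restriction | Bits |
|---|---|---|---|
| [14] | intersection size | | $\Omega(\varepsilon^{-2}n/t)$ |
| [4] | hidden partition | fixed function, sign degree $\kappa\ge2$ | $\Theta(n^{1-1/\kappa})$ |
| Theorem 3 | all list queries | $r\le n/40$, $2n\le u=O(n)$ | $\Theta(qn/r)$ |
| Theorem 4 | all attribute queries | $t\le n/2$, $u\ge n\lvert\Sigma\rvert^{80}$ | $\Theta(q(n/t)\log(u/n))$ |
| Theorem 5 | all compositions with **Index** | $d\ge C\log(q+2)$ | $\Theta(qd)$ |

*Table 1: Size of the summary of one set or string, for constant error probability. In the last three rows, $q$ is the sample or query complexity of a partial Boolean function.*

### 2.2 Min-wise hashing techniques

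Let $h:[u]\to[0,1]$ be a fully random hash function. Only the order that it induces on $[u]$ is used. The *one-permutation min-wise summary* $k_{\min}(S)$ consists of the $k$ elements of $S$ with smallest hash value, or all of $S$ if $k\ge n$. It is computed separately for each set and does not depend on $f$.

### 2.3 Previous results on noise and sampling

Seeing each bit of a string through *independent* noise with correlation $\rho$ is no more informative than seeing each bit exactly with probability $\rho^2$. This was shown by Samorodnitsky [16] and by Polyanskiy and Wu [15]. Ben-David and Blais [2] deduced that noisy queries do not help non-adaptive algorithms for Boolean functions.

From this work we take the idea of trading a weak observation for a rare exact one, a coordinate at a time. The new difficulty is that the uncertainty left by a summary is arbitrarily correlated. Each trade then reveals something about the other coordinates and can make later trades more expensive. We control this effect using the Bhattacharyya parameter, familiar from polar coding [1].

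## 3. OUR RESULTS

**THEOREM 3.** *Fix $m\ge1$ and put $c=(40m)^m$. Consider list queries with $u\ge2n$ and $1\le r\le n/c$. The following hold for every $f$, with hidden constants depending only on $m$.*

*(a) If an $s$-bit scheme has risk $v$, then so does a sampler of expected size at most $2c\,rs/n$. The sampler is unbiased if the scheme is.*

*(b) If an $s$-bit scheme has risk $v$, then min-wise summaries with $O(s)$ elements per set give error at most $3\sqrt{v(z)}$ with probability at least $2/3$. They occupy $O(s\log(u/n))$ bits.*

*(c) For Boolean $f$, we have $s(f)=\Omega(q(f)\,n/r)$ and $s(f)=O(q(f)(n/r)\log(u/n))$.*

For attribute queries the logarithm also appears in the lower bound.

**THEOREM 4.** *Consider attribute queries with $|\Sigma|\ge2$, $u\ge n|\Sigma|^{80}$ and $1\le t\le n/2$. The following hold for every $f$, with absolute hidden constants.*

*(a) If an $s$-bit scheme has risk $v$, then so does a sampler of expected size at most $800\,ts/(n\log(u/n))$. The sampler is unbiased if the scheme is.*

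*(b) If an $s$-bit scheme has risk $v$, then a min-wise summary of $O(s)$ bits gives error at most $3\sqrt{v(z)}$ with probability at least $2/3$.*

*(c) For Boolean $f$, we have $s(f)=\Theta(q(f)(n/t)\log(u/n))$.*

Next let $F(z,y)$ be a partial Boolean function of $z\in\{\pm1\}^r$ and a second argument $y$. In the problem $F\circ\mathbf{Index}_d$, Alice has $x^1,\dots,x^r\in\{\pm1\}^d$. Bob has $y$ and $i_1,\dots,i_r\in[d]$, and must output $F((x^1_{i_1},\dots,x^r_{i_r}),y)$. The **GapAndIndex** problem of [14] is the case $F=\mathbf{GapAnd}$.

Let $q^*(F)$ be the least number of coordinates of $z$ that must be read to compute $F$ with error $1/3$. The coordinates may be drawn from any distribution that depends on neither $z$ nor $y$. Let $R^{1\text{-way}}_{1/3}$ denote the least length of Alice's message in a public-coin protocol with error $1/3$.

**THEOREM 5.** *There is a constant $C$ such that for every $F$ and every $d\ge C\log(q^*(F)+2)$,*
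$$R^{1\text{-way}}_{1/3}(F\circ\mathbf{Index}_d)=\Theta(d\cdot q^*(F)).$$

All three lower bounds follow from the next theorem. Think of $X$ as the data, $M$ as its summary, and $J$ as the coordinates that a query may touch.

**THEOREM 6.** *Let $X$ be uniform on $\{\pm1\}^N$, and let $M$ be a finite-valued random variable, jointly distributed with $X$. Let $J\subseteq[N]$ be independent of $(X,M)$ and contain each index independently with probability $1/20$. Then one can define, jointly with these, a random vector $T\in\mathbb Z^N$ that vanishes outside $J$ and has the following properties.*

*(a) $E|\operatorname{supp}T|\le\frac25 I(X;M)$.*

*(b) Conditioned on any values of $M$ and $J$, every multilinear polynomial $P$ in the variables $(x_i)_{i\in J}$ satisfies*
$$E\,P(T)=E\,P(X)\qquad\text{and}\qquad E\,P(T)^2\le E\,P(X)^2 .$$

To see why this yields a sampler, suppose Bob's input consists of the signs $z_iX_i$. His answer is a multilinear polynomial in these signs. Evaluating it at the numbers $z_iT_i$ is at least as accurate, and requires $z_i$ only where $T_i\neq0$.

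## 4. LOWER BOUND

### 4.1 Preliminaries

**Affinity.** For distributions on a countable set, let $\operatorname{Aff}(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$. Let $B_\theta$ be the distribution on $\{\pm1\}$ with mean $\theta$. Its vector of square roots is $(\cos\beta,\sin\beta)$ with $\beta=\pi/4-\frac12\arcsin\theta$. Hence
$$\operatorname{Aff}(B_\theta,B_{\theta'})=\cos\alpha(\theta,\theta'),\qquad \alpha(\theta,\theta')=\tfrac12|\arcsin\theta-\arcsin\theta'|. \tag{1}$$

**Predictability.** For a random sign $V$ and a discrete observation $O$, define
$$\Delta(V\mid O)=1-2\sum_o\sqrt{\Pr[V=1,O=o]\Pr[V=-1,O=o]} . \tag{2}$$
This is one minus the Bhattacharyya parameter.

**FACT 7.** *If $\theta=E[V\mid O]$, then $\frac12E\theta^2\le\Delta(V\mid O)\le1-H(V\mid O)$.*

PROOF. We have $\Delta(V\mid O)=E[1-\sqrt{1-\theta^2}]$. Use $\sqrt{1-\theta^2}\le1-\theta^2/2$ and the standard bound $H_2(p)\le2\sqrt{p(1-p)}$ on the binary entropy function. ∎

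**Mutual information.** Let $X$ be uniform and $i\notin A$. Then $I(X_i;M\mid X_A)=1-H(X_i\mid M,X_A)$, so this quantity cannot decrease when $A$ grows. We refer to this as *monotonicity*.

**LEMMA 8.** *If $K$ is a uniformly random subset of $[N]$, then*
$$E_K\sum_{i\in K}I(X_i;M\mid X_{K\setminus i})\le I(X;M).$$

PROOF. Give each index an independent uniform time in $[0,1]$, and let $K_\lambda$ contain the indices with time below $\lambda$. Put
$$G(\lambda)=\sum_{i\in[N]} E\,I(X_i;M\mid X_{K_\lambda\setminus i}).$$
Applying the chain rule in order of time and averaging gives $I(X;M)=\int_0^1G(\lambda)\,d\lambda$. By monotonicity $G$ is nondecreasing, so the integral is at least $G(1/2)/2$. This equals the left side of the lemma. ∎

### 4.2 A Sparse Substitute for One Bit

We replace a sign of mean $\theta$ by an integer that is nonzero with probability $O(\theta^2)$. The integer must not reveal much more about $\theta$ than the sign does.

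**LEMMA 9.** *There are distributions $D_\theta$ on $\mathbb Z$, for $\theta\in[-1,1]$, with the following properties.*

*(a) If $T\sim D_\theta$, then $ET=\theta$, $ET^2\le1$ and $\Pr[T\ne0]\le2\theta^2$.*

*(b) For all $\theta,\theta'$, we have $1-\operatorname{Aff}(D_\theta,D_{\theta'})\le10\,(1-\operatorname{Aff}(B_\theta,B_{\theta'}))$.*

PROOF. Let $D_0$ be concentrated at $0$. For $0<\theta\le1$ put
$$a=\frac{2\theta}{1+\theta},\qquad p=\theta a,\qquad D_\theta(0)=1-p,\qquad D_\theta(j)=pa(1-a)^{j-1}\quad(j\ge1).$$
Let $D_{-\theta}$ be the mirror image of $D_\theta$. For $\theta>0$, the moments of the geometric distribution give $ET=p/a=\theta$ and $ET^2=p(2-a)/a^2=1$. Also $p\le2\theta^2$. This proves (a).

For (b) we compute the Fisher information $\mathcal F(\theta)=\sum_j(\partial_\theta D_\theta(j))^2/D_\theta(j)$ for $0<\theta<1$. A geometric distribution with parameter $a$ has Fisher information $1/(a^2(1-a))$. Therefore
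$$\mathcal F(\theta)=\frac{(p')^2}{p(1-p)}+\frac{p\,(a')^2}{a^2(1-a)} .$$
Here
$$p'=\frac{2\theta(2+\theta)}{(1+\theta)^2},\quad 1-p=\frac{(1-\theta)(1+2\theta)}{1+\theta},\quad a'=\frac2{(1+\theta)^2},\quad 1-a=\frac{1-\theta}{1+\theta}.$$
Substituting, and using $(2+\theta)^2\le4(1+\theta)(1+2\theta)$, we get
$$(1-\theta^2)\mathcal F(\theta)=\frac{2(2+\theta)^2}{(1+\theta)(1+2\theta)}+\frac2{1+\theta}\le10 .$$
By symmetry the same bound holds for $-1<\theta<0$.

The unit vector $\xi(\theta)=(\sqrt{D_\theta(j)})_j\in\ell_2$ has coordinatewise derivative of norm $\frac12\sqrt{\mathcal F(\theta)}$. Integrating gives
$$\|\xi(\theta)-\xi(\theta')\|\le\sqrt{10}\,\alpha(\theta,\theta')$$
within each of the two open intervals. Every coordinate of $\xi$ is continuous on $[-1,1]$. So the bound extends to the endpoints by Fatou's lemma, and across $0$ by the triangle inequality.

Let $\psi\in[0,\pi/2]$ be the angle between $\xi(\theta)$ and $\xi(\theta')$, and write $\alpha=\alpha(\theta,\theta')$. Subdivide the interval between $\theta$ and $\theta'$ ever more finely. Angles obey the triangle inequality, and the ratio of angle to chord tends to $1$, so $\psi\le\sqrt{10}\,\alpha$. By concavity of the sine,
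$$1-\cos\psi=2\sin^2\frac\psi2\le20\sin^2\frac{\psi}{2\sqrt{10}}\le20\sin^2\frac\alpha2=10(1-\cos\alpha).$$
Since $\cos\psi=\operatorname{Aff}(D_\theta,D_{\theta'})$, part (b) follows from (1). ∎

### 4.3 Proof of Theorem 6

**High-level proof strategy.** We visit the coordinates in order, and either discard each one or replace it using Lemma 9. A replacement can multiply by ten the evidence that the coordinate carries about a later one. We discard with probability $9/10$, so on average no later coordinate becomes easier to predict.

**Construction.** Generate $J$ in two stages. First choose a uniformly random $K\subseteq[N]$. Then keep each $i\in K$ independently with probability $1/10$, and let $c_i\in\{0,1\}$ record whether it is kept. Put $T_i=0$ outside $K$.

Condition on $K$, and relabel so that $K=\{1,\dots,N'\}$. Write $X_{>i}=(X_{i+1},\dots,X_{N'})$ and
$$\Pi_i=(M,c_1,T_1,\dots,c_i,T_i),\qquad \Pi_0=M .$$
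For $i=1,\dots,N'$ in turn, define
$$\theta_i=E[X_i\mid\Pi_{i-1},X_{>i}].$$
If $c_i=0$, set $T_i=0$. If $c_i=1$, draw $T_i$ from $D_{\theta_i}$ using fresh randomness. The coins $c_i,\dots,c_{N'}$ are independent of $(X,\Pi_{i-1})$.

For $0\le i<j\le N'$, let $X_{>i}^{-j}$ be $X_{>i}$ with coordinate $j$ omitted, and put
$$\Delta_{i,j}=\Delta(X_j\mid\Pi_i,X_{>i}^{-j}).$$

**CLAIM 10.** *For $1\le i<j$, we have $\Delta_{i,j}\le\Delta_{i-1,j}$.*

PROOF. Let $O=(\Pi_{i-1},X^{-j}_{>i})$. Then
$$\Delta_{i-1,j}=\Delta(X_j\mid O,X_i),\qquad\Delta_{i,j}=\Delta(X_j\mid O,c_i,T_i).$$
Put $w_o=2\sqrt{\Pr[X_j=1,O=o]\Pr[X_j=-1,O=o]}$. The number $\theta_i$ is a function of $(O,X_j)$. When $w_o>0$, let $\theta_o^\pm$ be its value at $(o,\pm1)$.

Given $(O,X_j)$, the sign $X_i$ has law $B_{\theta_i}$. Under the same conditioning, $(c_i,T_i)$ equals $(0,0)$ with probability $9/10$, and otherwise $c_i=1$ and $T_i\sim D_{\theta_i}$. By (2),
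$$1-\Delta_{i-1,j}=\sum_ow_o\operatorname{Aff}(B_{\theta_o^+},B_{\theta_o^-}),$$
$$1-\Delta_{i,j}=\sum_ow_o\Big(\tfrac9{10}+\tfrac1{10}\operatorname{Aff}(D_{\theta_o^+},D_{\theta_o^-})\Big).$$
By Lemma 9(b), each term of the second sum is at least the corresponding term of the first. ∎

**Sparsity.** Lemma 9(a), Fact 7 and Claim 10 give, for every $j\in K$,
$$\Pr[T_j\ne0]\le\tfrac15E\theta_j^2\le\tfrac25\Delta_{j-1,j}\le\tfrac25\Delta_{0,j}\le\tfrac25I(X_j;M\mid X_{K\setminus j}).$$
Sum over $j\in K$, average over $K$, and apply Lemma 8. This proves part (a).

**Moments.** Consider the hybrids
$$P_i=P(T_1,\dots,T_i,X_{i+1},\dots,X_{N'}).$$
Condition on $\mathcal G_i=(\Pi_{i-1},X_{>i},c_i,\dots,c_{N'})$, which determines $M$ and $J$. If $c_i=0$, then $P$ does not involve $x_i$, and $P_i=P_{i-1}$. If $c_i=1$, multilinearity gives
$$P_{i-1}=a_0+a_1X_i,\qquad P_i=a_0+a_1T_i,$$
where $a_0$ and $a_1$ are determined by $\mathcal G_i$.

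The coins $c_i,\dots,c_{N'}$ are independent of $(X,\Pi_{i-1})$, so $E[X_i\mid\mathcal G_i]=\theta_i=E[T_i\mid\mathcal G_i]$. Moreover $E[T_i^2\mid\mathcal G_i]\le1=X_i^2$. Thus $P_i$ has the same conditional mean as $P_{i-1}$, and its conditional second moment is no larger. In particular, all these moments are finite.

Average over $\mathcal G_i$ with $M$ and $J$ fixed, and chain the relations for $i=1,\dots,N'$. Finally, average over $K$ given $M$ and $J$. This proves part (b). ∎

### 4.4 A Communication Problem

**DEFINITION 11.** The problem **BlockIndex** has integer parameters $b,L,t\ge1$ with $t\le b/2$. Alice has $b$ blocks of $20L$ signs each, forming a string $x$. Bob has a sequence of $t$ distinct blocks, distinct positions $\iota(j,1),\dots,\iota(j,L)$ in the $j$th of them, and a matrix $Y\in\{\pm1\}^{t\times L}$. The *hidden matrix* is
$$z_{jl}=Y_{jl}\,x_{\iota(j,l)} .$$

**LEMMA 12.** *Consider a one-way protocol for **BlockIndex** with $s$-bit messages and real output $A$. There is a random variable $\omega$, which determines a set $Q\subseteq[t]\times[L]$, and a function $\hat A(\omega,z)$ with the following properties.*

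1. *$\hat A(\omega,z)$ depends on $z$ only through its entries in $Q$.*
2. *$E|Q|\le2ts/b$, and the law of $Q$ is invariant under permutations of the $t$ rows.*
3. *Fix $z$ and a real number $a$. If $E(A-a)^2\le v$ on all inputs with hidden matrix $z$, then $E(\hat A(\omega,z)-a)^2\le v$. If $EA=a$ on all such inputs, then $E\hat A(\omega,z)=a$.*

PROOF. Give Alice a uniform string $X$. Let $M$ consist of her message and the public coins, so that $I(X;M)\le s$. Take $J$ and $T$ from Theorem 6.

Call a block *good* if it has at least $L$ positions in $J$. A binomial distribution with integer mean has that mean as a median. So the blocks are good independently, each with probability at least $1/2$. Hence at least $b/2$ blocks are good with probability at least $1/2$.

Condition on this event. It depends only on $J$, so the law of $(X,M)$ is unchanged and Theorem 6(b) still applies. We now have $E|\operatorname{supp}T|\le4s/5$.

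Using fresh randomness, choose a uniformly random sequence of $t$ distinct good blocks. Let $\iota(j,\cdot)$ list the first $L$ positions of $J$ in the $j$th chosen block. Put
$$\omega=(M,J,T,\iota),\qquad Q=\{(j,l):T_{\iota(j,l)}\ne0\}.$$
Each good block is chosen with probability at most $2t/b$, and the order of the chosen blocks is uniform. This gives property 2.

For fixed $M$ and $\iota$, Bob's output is a function of $Y\in\{\pm1\}^{t\times L}$. Let $A_{M,\iota}$ be its multilinear extension, and define
$$\hat A(\omega,z)=A_{M,\iota}\big((z_{jl}T_{\iota(j,l)})_{j,l}\big).$$
Property 1 is immediate.

For property 3, give Bob the matrix $Y_{jl}=z_{jl}X_{\iota(j,l)}$. The hidden matrix is then always $z$, and the players' inputs are independent of the public coins. So the protocol's guarantee applies to
$$A=A_{M,\iota}\big((z_{jl}X_{\iota(j,l)})_{j,l}\big).$$
Given $(M,J,\iota)$, the quantity $A-a$ is a multilinear polynomial in $X_J$. Given $(M,J)$, the choice of $\iota$ is independent of $(X,T)$. Theorem 6(b) therefore yields $E\hat A=EA$ and $E(\hat A-a)^2\le E(A-a)^2$. ∎

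### 4.5 Application to Summaries of Sets

We use the following observation twice. Suppose an estimator reads only a set of rows $R=R(\omega)$, and the law of $R$ is invariant under permutations. Then the estimator is a sampler. It draws the size $|R|$, receives a uniform set of that size, and draws $\omega$ conditioned on $R$ being that set.

PROOF OF THEOREM 3(a). Put $L=m$, $t=r$ and $b=\lfloor2n/c\rfloor$. Then $b\ge2r$ and $b\ge n/c$. Consider the $bc$ elements
$$(i;\,p_1,y_1,\dots,p_m,y_m)\in[b]\times([20m]\times\{\pm1\})^m .$$
Alice puts such an element in $S_l$ exactly when $y_lx^i_{p_l}=1$, where $x^i$ is her $i$th block. Each set then has $bc/2$ elements. She adds the same $n-bc/2$ new elements to every set. In total $n+bc/2\le u$ elements are used. She sends the summary of these sets.

Bob forms $e_j$ from his $j$th block, his $m$ positions in it, and the signs $Y_{j1},\dots,Y_{jm}$. These elements are distinct, and the pattern of his list is the hidden matrix.

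Apply Lemma 12 with $a=f(z)$, and let $R$ be the set of rows that meet $Q$. Then $E|R|\le2rs/b\le2c\,rs/n$. ∎

To gain the logarithm in Theorem 4, we encode each attribute value so that many bits must be read to learn anything about it. This is the coset coding of Ozarow and Wyner [13].

PROOF OF THEOREM 4(a). Put $\ell=\lceil\log|\Sigma|\rceil$ and $L=\lfloor\frac1{20}\log(u/n)\rfloor$. The assumption on $u$ gives $L\ge2\ell$ and $L\ge\frac1{40}\log(u/n)$. Identify signs with elements of $\mathbb F_2$.

There is a binary $\ell\times L$ matrix $\Gamma$ in which every nonempty sum of rows has weight greater than $L/10$. Indeed, a random matrix fails with probability at most $2^{\ell+H_2(0.1)L-L}<1$, since $H_2(0.1)<0.47$.

The map $w\mapsto\Gamma w$ is onto. A uniform element of any of its fibers is uniform on every set of at most $L/10$ coordinates, because no nontrivial parity of those coordinates lies in the row space. Let $\operatorname{Dec}$ be this map followed by a surjection $\mathbb F_2^\ell\to\Sigma$. To *encode* $\sigma\in\Sigma$, choose a uniform element of a fixed fiber of $\Gamma$ that decodes to $\sigma$.

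Take $b=n$. Alice summarizes the set
$$S=\{(i,x^i):i\in[n]\}\subseteq[n]\times\{\pm1\}^{20L},$$
whose universe has size at most $u$. If $i$ is Bob's $j$th block, he defines $g(i,w)$ as follows. He restricts $w$ to his $L$ positions, multiplies entrywise by row $j$ of $Y$, and applies $\operatorname{Dec}$. Everywhere else $g=\bot$. Exactly $t$ elements of $S$ are selected, and their values are the decodings of the rows of the hidden matrix.

Apply Lemma 12. Given values $\sigma_1,\dots,\sigma_t$, encode them independently to obtain a matrix $z$, and output $\hat A(\omega,z)$. For every outcome of the encoding, this estimator inherits the risk of the scheme, and its unbiasedness if it has that property.

Let $R$ be the set of rows with more than $L/10$ entries in $Q$. In every other row, the entries in $Q$ are uniform signs whatever $\sigma_j$ is. They can therefore be generated without reading $\sigma_j$. So only the values in $R$ are read, and
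$$E|R|\le\frac{10}L\cdot\frac{2ts}n\le\frac{800\,ts}{n\log(u/n)} .$$
The guarantee holds for every ordering of the multiset, and hence for a uniformly random one. The sampler may thus assign random positions to the values it receives. ∎

### 4.6 Proof of Theorem 5

For the upper bound, Alice sends the strings $x^j$ that the query algorithm selects.

For the lower bound, reduce the error to $1/100$ by a constant number of repetitions. Let $s$ be the resulting message length, and put $D=\lfloor d/2\rfloor\ge2$. Draw $X=(X^1,\dots,X^r)$ uniformly, with $X^j\in\{\pm1\}^D$. Let $x^j=(X^j,-X^j)$, padded if $d$ is odd. Bob's $j$th index is then described by a pointer $U_j\in[D]$ and a sign $Y_j$, and it selects $Y_jX^j_{U_j}$. Let $M$ be the message together with the public coins, and take $J,T$ from Theorem 6.

Call block $j$ *thin* if fewer than $D/40$ of its positions lie in $J$. By a Chernoff bound this has probability $\gamma\le e^{-D/160}$. Let $B$ be the set of thin blocks. Choose $U_j$ uniformly from the whole block if $j\in B$, and otherwise uniformly from its positions in $J$. By symmetry, $U$ is uniform on $[D]^r$ and independent of $B$. The pair $(U,B)$ is independent of $(X,M)$.

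Put $W_j=X^j_{U_j}$. With $Y_j=z_jW_j$, Bob computes $F(z,y)$ with error at most $1/100$.

**CLAIM 13.** *Replacing $(W_j)_{j\in B}$ by fresh uniform signs changes the law of $(M,U,B,W)$ by at most $\sqrt{\gamma s}$ in total variation.*

PROOF. Choose each $U_j'$ uniformly from $[D]\setminus\{U_j\}$, and put $W'_j=X^j_{U'_j}$. Write $W_{-j}$ for $W$ without coordinate $j$. By symmetry and monotonicity,
$$I(W_j;M\mid W_{-j},U)=I(W_j';M\mid W_{-j},U,U')\le I(W'_j;M\mid W,W'_{<j},U,U').$$
By the chain rule, the right sides sum to at most $s$.

The relative entropy of the original law from the modified law is $I(W_B;M\mid W_{[r]\setminus B},U,B)$. By the chain rule and monotonicity, this is at most
$$E_B\sum_{j\in B}I(W_j;M\mid W_{-j},U)\le\gamma s .$$
Pinsker's inequality completes the proof. ∎

If $\gamma s>10^{-4}$, then $s>10^{-4}e^{D/160}$. This is at least $Dq^*(F)$ when $C$ is large enough.

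Otherwise, let Bob use fresh signs for $Y_j$ when $j\in B$. By Claim 13 his error probability, and hence his mean squared error, is at most $1/50$. Given $M,J,U$ and the fresh signs, his output is a multilinear polynomial in $X_J$. Substitute $T$ for $X$. By Theorem 6, the mean squared error stays at most $1/50$.

The new estimator reads $z_j$ only for $j$ in
$$Q=\{j\notin B:T_{(j,U_j)}\ne0\}.$$
The law of $Q$ depends on neither $z$ nor $y$, and $E|Q|\le\frac{40}D\cdot\frac{2s}5=16s/D$.

Condition on $|Q|\le32s/D$, which has probability at least $1/2$. The mean squared error is then at most $1/25$, so rounding errs with probability at most $4/25$. Therefore $q^*(F)\le32s/D$. In both cases $s=\Omega(d\,q^*(F))$. ∎

## 5. UPPER BOUND

It remains to obtain the required sample from summaries that were built before the query arrived. In this section, attribute queries are covered by taking $m=1$ and $r=t$.

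**LEMMA 14.** *Let $1\le q\le r$ and $k=\lceil10^4mqn/r\rceil$. The summaries $k_{\min}(S_l)$ can be stored in $O(k\log(u/n))$ bits, for fixed $m$, so that the following holds. For any query, with probability at least $0.97$, the decoder recovers a sample of $q$ entries of the pattern. The sample is defined for every hash function and is uniformly distributed.*

PROOF. The sample consists of the $q$ listed (or selected) elements with smallest hash value. The largest of their hash values has mean $q/(r+1)$, so it is at most $\tau=100q/r$ with probability at least $0.99$.

The expected number of elements of $\bigcup_lS_l$ with hash value at most $\tau$ is at most $mn\tau$. So this number is at most $k$ with probability at least $0.99$.

When both events occur, a sampled element belongs to $S_l$ exactly when it belongs to $k_{\min}(S_l)$. This recovers the sample for a list query. For an attribute query, the sample consists of the first $q$ selected elements of $k_{\min}(S)$.

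To store a summary, order $[u]$ by hash value and write down the gaps between consecutive stored elements, starting from rank $0$. Each gap has mean $(u+1)/(n+1)\le u/n$. A gap $G$ has a prefix-free code of length at most $1+2\log G$. By Jensen's inequality, the expected total length is at most $k(1+2\log(u/n))$. Truncate each summary at $100m$ times this bound. The probability that any summary is affected is at most $0.01$. ∎

### 5.1 Proof of Theorems 3 and 4, Parts (b) and (c)

Let $\lambda$ be the bound on the expected sample size in part (a). Condition the sampler on choosing a size at most $2\lambda$. This event has probability at least $1/2$, so the risk becomes at most $2v$. A uniform sample contains uniform samples of all smaller sizes. We thus have a sampler with risk $2v$ and fixed size $q=\min(r,\lfloor2\lambda\rfloor)$.

For (b), Markov's inequality shows that its error exceeds $3\sqrt{v(z)}$ with probability at most $2/9$. If $q=0$, no summary is needed. Otherwise apply Lemma 14, and note that $2/9+0.03<1/3$. The number of stored elements is $O(\lambda n/r)$. This is $O(s)$ in Theorem 3 and $O(s/\log(u/n))$ in Theorem 4.

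For the lower bounds in (c), reduce the error of an optimal scheme to $1/24$, using $s=O(s(f))$ bits. The fixed-size sampler has risk $1/12$, and rounding it errs with probability at most $1/3$. Hence $q(f)\le2\lambda$, which rearranges to the stated bounds.

For the upper bounds in (c), take the majority of three independent runs of an optimal sampler. This errs with probability at most $7/27$ and can be simulated from one sample of size $\min(r,3q(f))$. Apply Lemma 14, and note that $7/27+0.03<1/3$. ∎

## 6. EXAMPLES AND LIMITS

### 6.1 Examples

**Intersection size.** Let $f$ distinguish lists with at least $(\frac12+\varepsilon)r$ members in $S$ from lists with at most $(\frac12-\varepsilon)r$. For $\varepsilon\le1/4$ and $r\ge\varepsilon^{-2}$, it is standard that $q(f)=\Theta(\varepsilon^{-2})$. For $r\le n/40$, Theorem 3 recovers the bound $\Omega(\varepsilon^{-2}n/r)$ of [14].

**Aggregates over groups.** Fix $\varphi:\{\pm1\}^w\to[0,1]$, and split the list into groups of size $w$. We want the average of $\varphi$ over the groups, such as the fraction of customers with a sale in $S$. Let $\eta_j$ be the least uniform error with which a polynomial of degree at most $j$ approximates $\varphi$.

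**COROLLARY 15.** *Fix $\varphi$, $\kappa\ge1$ and $\varepsilon$ with $\eta_\kappa<\varepsilon<\eta_{\kappa-1}$. Let $2n\le u=O(n)$, and let $r\le n/40$ be a sufficiently large multiple of $w$. Estimating the average within $\pm\varepsilon$ with probability $2/3$ takes $\Theta(n/r^{1/\kappa})$ bits.*

PROOF. By linear programming duality, there are two distributions on $\{\pm1\}^w$ that agree on every $\kappa-1$ coordinates, but under which the means of $\varphi$ differ by $2\eta_{\kappa-1}>2\varepsilon$. Draw all groups independently from one of them. The averages concentrate in two intervals more than $2\varepsilon$ apart. Let $f$ be the promise problem of deciding which interval contains the average.

A sample of size $q$ has the same law in both cases unless it contains $\kappa$ entries of one group. That event has probability $O(r(q/r)^\kappa)$. Hence $q(f)=\Omega(r^{1-1/\kappa})$, and Theorem 3(c) gives the lower bound.

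For the upper bound, sample each entry with probability $\rho$. In each group, evaluate the best polynomial of degree $\kappa$, using $z_j/\rho$ for sampled entries and $0$ for the others. The average of these values has bias at most $\eta_\kappa$ and variance $O(1/(r\rho^\kappa))$. Take $\rho$ to be a large constant times $r^{-1/\kappa}$, and apply Lemma 14 with $q=O(\rho r)$. ∎

If $\varphi$ is Boolean with sign degree $\kappa$, duality instead gives two such distributions supported on $\varphi^{-1}(0)$ and $\varphi^{-1}(1)$. The same argument then reproves the classical lower bound of [4] when Bob uses at most a $1/80$ fraction of Alice's bits.

**Distinct values.** For every sufficiently small constant $\varepsilon$, estimating the number of distinct values among $t$ items within $\pm\varepsilon t$ takes $\Theta(t/\log t)$ samples, with or without replacement [17, 19]. Take $\Sigma=[t]$, with $t\le n/2$ and $u\ge nt^{80}$.

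Given a scheme with this accuracy, take the median of a constant number of runs and clip it to $[0,t]$. This gives risk $2\varepsilon^2t^2$. The fixed-size sampler of Section 5.1 then has error $O(\varepsilon t)$ with probability at least $7/9$. Together with Lemma 14, this shows that for every sufficiently small constant $\varepsilon$ the optimal summary size is
$$\Theta\big(n\log(u/n)/\log t\big)\text{ bits}.$$

### 6.2 Limits

**The list cannot be the whole universe.** Let $r=u=2n$, and ask whether $S$ consists of the first $n$ listed elements. A fingerprint of $O(1)$ bits answers this. A sampler needs $\Omega(n)$ entries to notice one random swap. We do not know whether Theorem 3(c) holds for $r\le(1-\delta)u$, for every constant $\delta>0$, when $u=2n$.

**The density in Theorem 6 cannot exceed $1/2$.** Let $M$ be a uniformly random point of $\{\pm1\}^N$ other than $X$, so that $I(X;M)=O(2^{-N})$. If $J$ has density $p$, then $J=[N]$ with probability $p^N$. On that event the polynomial $\prod_i(1+M_ix_i)$ vanishes at $X$. By part (b) it must vanish at $T$, which forces $T\ne0$. Thus $E|\operatorname{supp}T|\ge p^N$, which is not $O(I(X;M))$ when $p>1/2$.

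**The theorems do not extend to search problems.** Let $u=2n$, let $r\le n/40$ be large, and ask for any $y\in\{\pm1\}^r$ with $\langle y,z\rangle\ge10\sqrt r$. On a uniform pattern, a sampler needs $\Omega(\sqrt r)$ entries.

A summary can do better. Multiply the membership signs by public random signs, split the universe into parts of size about $\delta r$, and store the majority of each part. Guess each listed sign from the majority of its part. Then $\langle y,z\rangle$ has mean $\Omega(\sqrt{r/\delta})$ and variance at most $r$. For a small constant $\delta$, this succeeds with $O(n/r)$ bits, the budget of $O(1)$ samples. Ben-David and Blais [2] observed a similar gap for noisy queries.

A sampler of the size in Theorem 3 therefore cannot in general reproduce the distribution of a decoder's output. This is why our proof keeps track of its mean and second moment.
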